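# A Lyapunov Function Proof of Takahashi's Strong Convergence Theorems for Monotone Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the implicit and explicit strong convergence theorems of W. Takahashi (J. Optim. Theory Appl. 157:781–802, 2013) for common zeros of monotone operators in a Hilbert space. Both theorems follow from one Lyapunov inequality, obtained by separating a point from a convex cone. The proof needs no asymptotic regularity, weakly convergent subsequences or demiclosedness principle. We keep Takahashi's hypotheses, except that the step sizes and the resolvent parameters need not have bounded variation.

**Keywords** Farkas lemma · Halpern iteration · Inverse-strongly monotone mapping · Lyapunov function · Maximal monotone operator · Resolvent

## 1 Introduction

Variational inequalities, equilibrium problems and fixed point problems can often be written as inclusions for monotone operators. Iterations that converge in norm to a solution go back to Browder [1], Halpern [2] and Wittmann [3], and Marino and Xu [4] combined them with a contraction and a strongly positive operator. Extending work of Liu [5], Takahashi [6] proved an implicit and an explicit theorem of this kind for finding a common zero of $A+B$ and $F$, where $A$ is inverse-strongly monotone and $B,F$ are maximal monotone. His proof of the explicit theorem has three stages. A first recursion gives asymptotic regularity, that is, $x_{n+1}-x_n\to0$. The weak cluster points are then identified by demiclosedness. A second recursion gives convergence in norm.

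The shortest other route known to us is to reduce the scheme to Halpern's by the technique of Suzuki [7] and of Aoyama and Kimura [8], and then to apply a theorem for sequences of nonexpansive mappings; see [9] and [8, Theorem 2.5]. This moves the three stages into the quoted theorem. Kohlenbach [10] and Ferreira, Leuştean and Pinto [11] removed weak compactness from the proof of Wittmann's theorem, but their arguments still pass through asymptotic regularity.

In this paper, we replace the three stages by one inequality. We add a small correction to the squared distance from the solution, so that every sufficiently late step of the method contracts the resulting function. Evaluated at the fixed point of a step, this inequality gives the implicit theorem. Iterated, it gives the explicit theorem. We work under the hypotheses of [6], listed in Sect. 3, and two of the three bounded variation conditions imposed there turn out to be unnecessary. Apart from the textbook facts recalled in Sect. 2, everything needed for the two theorems is proved here.

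## 2 Preliminaries

In what follows, $H\ne\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Fix}(S)$ is the fixed point set of a mapping $S$. We use Banach's contraction principle, the separation of a point from a closed convex cone, and the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{1}$$
The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive. A point $z\in D$ equals $P_Dx$ iff $\langle x-z,q-z\rangle\le0$ for all $q\in D$.

If $B$ is maximal monotone and $\lambda>0$, the resolvent $J_\lambda=(I+\lambda B)^{-1}$ maps $H$ into $\operatorname{dom}(B)$, has fixed point set $B^{-1}0$, and satisfies
$$\|J_\lambda x-J_\lambda y\|^2+\|(x-J_\lambda x)-(y-J_\lambda y)\|^2\le\|x-y\|^2. \tag{2}$$
Let $\alpha>0$ and let $A:C\to H$ be $\alpha$-inverse-strongly monotone, meaning that $\langle Au-Av,u-v\rangle\ge\alpha\|Au-Av\|^2$ on $C$. Define $R_\lambda=J_\lambda(I-\lambda A):C\to H$. Then
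$$y=R_\lambda u\iff \frac{u-y}{\lambda}-Au\in By, \tag{3}$$
so $\operatorname{Fix}(R_\lambda)=(A+B)^{-1}0$. The next two estimates are standard; cf. [12].

**Lemma 2.1** *For $u,v\in C$ and $\lambda,\mu>0$,*
$$\|R_\lambda u-R_\lambda v\|^2+\Big(1-\frac{\lambda}{2\alpha}\Big)\|(u-R_\lambda u)-(v-R_\lambda v)\|^2\le\|u-v\|^2, \tag{4}$$
$$\|R_\mu u-R_\lambda u\|\le\Big|1-\frac\mu\lambda\Big|\,\|u-R_\lambda u\|. \tag{5}$$
*In particular, taking $A=0$ and $C=H$, inequality (5) holds for resolvents.*

*Proof* Let $p=R_\lambda u-R_\lambda v$, $d=u-v-p$ and $e=Au-Av$. By (3) and the monotonicity of $B$,
$$\langle d,p\rangle\ge\lambda\langle e,p\rangle\ge\lambda\big(\alpha\|e\|^2-\langle e,d\rangle\big)\ge-\frac{\lambda}{4\alpha}\|d\|^2 .$$
Expanding $\|u-v\|^2=\|p+d\|^2$ gives (4). By (3), the point $y=R_\lambda u$ equals $J_\mu\big(y+\frac\mu\lambda(u-y)-\mu Au\big)$. Since $R_\mu u=J_\mu(u-\mu Au)$ and $J_\mu$ is nonexpansive, (5) follows. □

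The following lemma carries the main idea. The fixed points of a nonexpansive mapping are the solutions of a system of linear inequalities, and we apply to that system the argument of the Farkas lemma for infinite systems; cf. Fan [13].

**Lemma 2.2** *Let $S:H\to H$ be nonexpansive. Then $\operatorname{Fix}(S)$ is closed and convex. Suppose that $z\in\operatorname{Fix}(S)$ and $w\in H$ satisfy $\langle w,q-z\rangle\le0$ for all $q\in\operatorname{Fix}(S)$. Then, for every closed ball $E$ centered at $z$ and every $\eta>0$, there is a finite sum $\psi=\sum_i c_i\|\cdot-v_i\|^2$ with $c_i\ge0$ and $v_i\in H$ such that*
$$\langle w,Sx-z\rangle+\psi(Sx)\le\psi(x)+\eta,\quad\forall x\in E.$$

*Proof* For $v\in H$, the function $h_v(y)=\|y-Sv\|^2-\|y-v\|^2$ is continuous and affine, and
$$\operatorname{Fix}(S)=\{y\in H: h_v(y)\le0\text{ for all }v\in H\}.$$
Indeed, "$\subset$" holds by nonexpansiveness, and "$\supset$" follows by taking $v=y$. Hence $\operatorname{Fix}(S)$ is closed and convex.

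Write $h_v(y)=\langle e_v,y-z\rangle-\beta_v$, where $\beta_v=-h_v(z)\ge0$. We claim that $(w,0)$ lies in the closed convex cone of $H\times\mathbb R$ generated by the pairs $(e_v,\beta_v)$. If not, separation gives $(p,s)\in H\times\mathbb R$ with
$$\langle e_v,p\rangle+s\beta_v\le0<\langle w,p\rangle,\quad\forall v\in H,$$
and we may rescale so that $|s|\le1$. Then $h_v(z+p)\le-(1+s)\beta_v\le0$ for all $v$. Thus $z+p\in\operatorname{Fix}(S)$, which forces $\langle w,p\rangle\le0$, a contradiction.

Since $E$ is bounded, the claim provides finitely many $c_i\ge0$ and $v_i\in H$ with
$$\langle w,y-z\rangle\le\sum_ic_ih_{v_i}(y)+\eta,\quad\forall y\in E.$$
Take $y=Sx$, which lies in $E$, and use $h_v(Sx)\le\|x-v\|^2-\|Sx-v\|^2$. □

## 3 Strong Convergence Theorems

In this section, we prove the implicit theorem and then the explicit one. We assume throughout the hypotheses of [6, Theorem 3.1]:

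- **(H1)** $A:C\to H$ is $\alpha$-inverse-strongly monotone. The operators $B$ and $F$ are maximal monotone on $H$, with resolvents $J_\lambda$ and $T_r$. Moreover, $\operatorname{dom}(F)\subset C$ and $Z:=(A+B)^{-1}0\cap F^{-1}0\neq\emptyset$.
- **(H2)** $g:H\to H$ is a $k$-contraction with $0<k<1$. The operator $G$ is bounded, linear and self-adjoint, with $\langle Gx,x\rangle\ge\overline\gamma\|x\|^2$ on $H$ for some $\overline\gamma>0$. Moreover, $0<\gamma<\overline\gamma/k$.
- **(H3)** $\alpha_n\in\,]0,1[$, $\alpha_n\to0$, $0<a\le\lambda_n\le2\alpha$, $r_n>0$ and $\liminf_n r_n>0$.

For $n\ge1$, define mappings of $H$ into itself by
$$S_n=J_{\lambda_n}(I-\lambda_nA)T_{r_n},\qquad W_n=\alpha_n\gamma g+(I-\alpha_nG)S_n.$$
Define $S_0$ by the same formula, with $\lambda_0=2\alpha$ and $r_0=\inf_{n\ge1}r_n>0$. Put $\tau=\overline\gamma-\gamma k>0$, and fix $n_0$ such that $\alpha_n\|G\|\le1$ for $n\ge n_0$. For these $n$, we have $0<\tau\alpha_n<1$.

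**Lemma 3.1** *For $n\ge0$, the mapping $S_n$ is nonexpansive and $\operatorname{Fix}(S_n)=Z$. For $z\in Z$ and $x\in H$,*
$$\|S_nx-S_0x\|\le\Big(1+\frac{2\alpha}a\Big)\sqrt{\delta_n(x)},\quad\text{where }\ \delta_n(x)=\|x-z\|^2-\|S_nx-z\|^2. \tag{6}$$

*Proof* By (2) and (4), both factors of $S_n=R_{\lambda_n}T_{r_n}$ are nonexpansive, and they fix every point of $Z$. Put $u=T_{r_n}x$ and $\theta=1-\lambda_n/(2\alpha)\in[0,1]$. The same two inequalities give
$$\|x-u\|^2+\theta\|u-S_nx\|^2\le\delta_n(x). \tag{7}$$
If $S_nx=x$, this forces $u=x$, and then $R_{\lambda_n}x=x$, so $x\in Z$. Finally, by (5),
$$\|S_0x-S_nx\|\le\|T_{r_0}x-u\|+\|R_{2\alpha}u-R_{\lambda_n}u\|\le\|x-u\|+\frac{2\alpha}{a}\,\theta\,\|u-S_nx\|.$$
Since $\theta\le\sqrt\theta$, (6) follows from (7). □

**Lemma 3.2** *If $N:H\to H$ is nonexpansive and $0<t\le\|G\|^{-1}$, then $t\gamma g+(I-tG)N$ is a $(1-\tau t)$-contraction. For every nonempty closed convex $D\subset H$, exactly one $z\in D$ satisfies*
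$$\langle(G-\gamma g)z,q-z\rangle\ge0,\quad\forall q\in D, \tag{8}$$
*and it is the unique fixed point of $P_D(I-G+\gamma g)$.*

*Proof* As in [4], the self-adjoint operator $I-tG$ satisfies $0\le I-tG\le(1-t\overline\gamma)I$, so its norm is at most $1-t\overline\gamma$. This gives the Lipschitz constant $t\gamma k+1-t\overline\gamma=1-\tau t$.

For every $t>0$, the solutions of (8) are exactly the fixed points of $P_D(I-tG+t\gamma g)$. For $t=\|G\|^{-1}$ this mapping is a contraction, so there is exactly one solution. Taking $t=1$ gives the last assertion. □

By Lemmas 2.2 and 3.1, $Z$ is closed and convex. Let $z_0$ be the solution of (8) for $D=Z$, and put $w=\gamma g(z_0)-Gz_0$. We can now construct the Lyapunov function.

**Lemma 3.3** *Let $E$ be a closed ball centered at $z_0$ with radius at least $\|w\|/\tau$. Then $W_n(E)\subset E$ for $n\ge n_0$. Given $\varepsilon>0$, there are a bounded function $\varphi:E\to[0,\infty[$ and an index $n_1\ge n_0$ such that*
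$$V_n(x):=\|x-z_0\|^2+\alpha_n\varphi(x)-\varepsilon$$
*satisfies*
$$V_n(W_nx)\le(1-\tau\alpha_n)V_n(x),\quad\forall x\in E,\ n\ge n_1. \tag{9}$$

*Proof* Let $n\ge n_0$ and $x\in E$. By Lemma 3.2, $W_n$ is a $(1-\tau\alpha_n)$-contraction, and
$$W_nx-z_0=(W_nx-W_nz_0)+\alpha_nw.$$
The triangle inequality gives $W_nx\in E$. With $\ell(y)=2\langle w,y-z_0\rangle$, inequality (1) gives
$$\|W_nx-z_0\|^2\le(1-\tau\alpha_n)\|x-z_0\|^2+\alpha_n\ell(W_nx). \tag{10}$$

Put $\eta=\tau\varepsilon/3$. By (8), $\ell\le0$ on $Z=\operatorname{Fix}(S_0)$. Lemma 2.2, applied to $S_0$, $z_0$ and $2w$, therefore yields a quadratic function $\psi\ge0$ with
$$(\ell+\psi)(S_0x)\le\psi(x)+\eta,\quad\forall x\in E.$$
We now replace $S_0$ in this inequality by $S_n$, and then by $W_n$. All three mappings leave $E$ invariant.

Since $\ell+\psi$ is Lipschitz on $E$, (6) with $z=z_0$ gives a constant $L$, independent of $n$ and $x$, such that
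$$(\ell+\psi)(S_nx)-(\ell+\psi)(S_0x)\le L\sqrt{\delta_n(x)}\le\eta+\frac{L^2}{4\eta}\,\delta_n(x).$$
Hence $\varphi=\psi+\frac{L^2}{4\eta}\|\cdot-z_0\|^2$ satisfies
$$(\ell+\varphi)(S_nx)\le\varphi(x)+2\eta.$$

Both $W_nx-S_nx=\alpha_n(\gamma g(x)-GS_nx)$ and $\alpha_n\varphi(x)$ tend to $0$ uniformly on $E$, and $\ell+\varphi$ is Lipschitz on $E$. So there is $n_1\ge n_0$ such that
$$(\ell+\varphi)(W_nx)\le(1-\tau\alpha_n)\varphi(x)+3\eta,\quad\forall x\in E,\ n\ge n_1.$$
Multiply this by $\alpha_n$ and add (10). Since $3\eta=\tau\varepsilon$, the result is (9). □

The first consequence is the implicit theorem [6, Theorem 3.1].

**Theorem 3.1** *Assume* (H1)–(H3).

(i) *For $n\ge n_0$, the mapping $W_n$ has a unique fixed point $x_n\in H$, and $\{x_n\}$ is bounded.*

(ii) *For every nonempty closed convex $D\subset H$, and in particular for $D=Z$, the mapping $P_D(I-G+\gamma g)$ has a unique fixed point, which is the unique solution of* (8).

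(iii) *$\{x_n\}$ converges strongly to the solution $z_0$ of* (8) *for $D=Z$.*

*Proof* Part (ii) was proved above. Take $E$ as in Lemma 3.3. The contraction $W_n$ leaves the closed set $E$ invariant, so its unique fixed point lies in $E$. This proves (i).

Given $\varepsilon>0$, put $x=x_n$ in (9). We obtain $V_n(x_n)\le0$, and hence $\|x_n-z_0\|^2\le\varepsilon$, for all $n\ge n_1$. This proves (iii). □

The second consequence is the explicit theorem [6, Theorem 3.2], without the assumptions $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ and $\sum_n|r_{n+1}-r_n|<\infty$ made there.

**Theorem 3.2** *Assume* (H1)–(H3), *and suppose that*
$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty. \tag{11}$$
*For any $x_1\in H$, the sequence*
$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n$$
*converges strongly to $z_0$. This point is the unique fixed point of $P_Z(I-G+\gamma g)$ and the unique solution of* (8) *for $D=Z$.*

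*Proof* Choose the ball $E$ of Lemma 3.3 large enough to contain $x_{n_0}$. Then $x_n\in E$ for all $n\ge n_0$. Given $\varepsilon>0$, put $s_n=V_n(x_n)$ and $M=\sup_E\varphi$. By (9),
$$s_{n+1}\le(1-\tau\alpha_n)s_n+M|\alpha_{n+1}-\alpha_n|,\quad n\ge n_1.$$
Therefore, for $n\ge m\ge n_1$,
$$s_{n+1}\le s_m\prod_{j=m}^n(1-\tau\alpha_j)+M\sum_{j=m}^\infty|\alpha_{j+1}-\alpha_j|.$$
Let $n\to\infty$ and then $m\to\infty$. By (11), $\limsup_ns_n\le0$, and so $\limsup_n\|x_n-z_0\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to z_0$. □

## 4 Applications

In this section, we recover Theorems 4.1 and 4.3 of [6], with bounded variation required only of $\{\alpha_n\}$. We assume (H2), and we let $\{\alpha_n\}\subset\,]0,1[$ tend to $0$ and satisfy (11). Write
$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\text{ for all }y\in C\}.$$

**Theorem 4.1** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone with $VI(C,A)\ne\emptyset$, and let $0<a\le\lambda_n\le2\alpha$. For any $x_1\in H$, the sequence*
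$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)P_C(I-\lambda_nA)P_Cx_n$$
*converges strongly to the solution of* (8) *for $D=VI(C,A)$.*

*Proof* In Theorem 3.2, take both $B$ and $F$ to be the normal cone operator of $C$. It is maximal monotone, all its resolvents equal $P_C$, and $Z=VI(C,A)$. □

Next, let $f:C\times C\to\mathbb R$ be convex and lower semicontinuous in its second variable. Suppose that, for all $x,y,z\in C$,
$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y).$$
Put $EP(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$. By [14], there is a maximal monotone operator $A_f$ with $\operatorname{dom}(A_f)\subset C$ and $A_f^{-1}0=EP(f)$. Its resolvent $T_r$ sends $x$ to the unique $u\in C$ such that $f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.2** *Let $f$ and $T_r$ be as above. Let $\kappa<1$, and let $U:C\to H$ satisfy*
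$$\|Ux-Uy\|^2\le\|x-y\|^2+\kappa\|(I-U)x-(I-U)y\|^2,\quad\forall x,y\in C.$$
*Suppose that $D=\operatorname{Fix}(U)\cap EP(f)\neq\emptyset$, $\kappa\le t_n\le b<1$ and $\inf_nr_n>0$. For any $x_1\in H$, the sequence*
$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)\big((1-t_n)U+t_nI\big)T_{r_n}x_n$$
*converges strongly to the solution of* (8).

*Proof* Expanding the inequality for $U$ shows that $A=I-U$ is $\frac{1-\kappa}2$-inverse-strongly monotone. Apply Theorem 3.2 with $B=0$, $F=A_f$ and $\lambda_n=1-t_n$. □

## 5 Concluding Remarks

(1) The proof of Theorem 3.2 never estimates $x_{n+1}-x_n$, never shows that a residual such as $x_n-S_nx_n$ vanishes, and extracts no subsequence. It solves one scalar recursion, whereas [6] solves two and the route through [7–9] solves three. Since $S_{n+1}$ is never compared with $S_n$, the variation of $\{\lambda_n\}$ and $\{r_n\}$ plays no role.

(2) The ingredients of Lemma 2.2 are classical. The half-spaces $\{h_v\le0\}$ are those of the hybrid method of Nakajo and Takahashi [15]. The telescoping bound for $h_v(Sx)$ is familiar from proofs of Baillon's ergodic theorem [16], and Shioji and Takahashi [17] use a related estimate with Banach limits. For linear $S$, the cone argument corresponds to the identity $\operatorname{Fix}(S)^\perp=\overline{\operatorname{ran}}(I-S)$ in F. Riesz's proof of the mean ergodic theorem. Our contribution is to combine these ideas into the inequality (9), which we have not seen elsewhere.

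(3) If $\sup_n\lambda_n<2\alpha$, convergence without bounded variation conditions can also be obtained from the theory of strongly nonexpansive sequences; see [18]. That theory does not cover the endpoint $\lambda_n=2\alpha$ allowed in [6], where $I-\lambda_nA$ may be any nonexpansive mapping. Our argument treats the whole interval $[a,2\alpha]$ at once.

(4) The remaining bounded variation condition in (11) cannot simply be deleted; see Suzuki [19] for necessary conditions on the weights in Halpern's iteration. Take $H=C=\mathbb R$, $A=G=I$, $B=F=0$, $g\equiv1$, $\gamma=1$ and $\lambda_n=2$, so that $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$. Let $\alpha_n=(n+1)^{-1}$ for odd $n$ and $\alpha_n=(n+1)^{-2}$ for even $n$. Then $d_n=|(-1)^nx_n-1|$ satisfies $d_{n+1}\le(1-\alpha_n)d_n+2(n+1)^{-2}$. Hence $d_n\to0$, and $\{x_n\}$ diverges.
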